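# Hotspot-Aware Static Routing Attains the Worst-Case Cut Bound for $k$-Sparse Traffic on the $N\times N$ Torus, $k\le N^2/16$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $N\times N$ torus with at most $k$ unit-rate sources and $k$ unit-rate sinks, $1<k\le N^2/2$, the best oblivious routing has worst-case link load about $\sqrt{2k}/4$. A cut argument shows that no routing can guarantee less than about $\sqrt k/4$. We prove that this cut bound is achievable for $k\le N^2/16$. Our routing is explicit and static: it needs the locations of the sources and sinks, but not who sends to whom. In this range, the result determines the worst-case load of fully adaptive routing exactly when $k$ is a perfect square, and to within $1/8$ otherwise. We also determine how precisely the hotspots must be located. Suppose the operator knows only the traffic totals of $B\times B$ blocks, and let $k\to\infty$ with $k\le N^2/16$. The optimal worst-case load is asymptotic to $\sqrt k/4$ if $B/\sqrt k\to0$, and to $\sqrt{2k}/4$ if $B/\sqrt k\to\infty$. Under an analogous sparsity condition, the construction extends to rectangular tori with unequal link capacities.

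**Index Terms:** satellite networks, torus networks, sparse traffic, hose model, adaptive routing

## I. Introduction

The operator of a satellite constellation usually knows more about where traffic enters and leaves the network than about the traffic matrix itself. Orbits and population centers indicate which satellites will be busy. The demand between two particular satellites is harder to predict. This paper asks how much load can be saved by knowing the busy satellites, and how much more by knowing everything.

Our starting point is the work of Ramakanth and Modiano [1]. They model a constellation as an $N\times N$ torus with at most $k$ sources and $k$ sinks. They show that the optimal oblivious load is approximately $\sqrt{2k}/4$, and attain it with their Local Load-Balancing (LLB) scheme. They also announce a gap of $\sqrt2$ between oblivious and non-oblivious routing. For non-oblivious routing, however, they prove only a cut-based lower bound of about $\sqrt k/4$. This shows that the gap is *at most* about $\sqrt2$. To show that there is a gap, one must route every sparse matrix with a smaller load. Cuts do not settle this, since the cut condition is in general insufficient for multicommodity flows.

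Valiant Load-Balancing [2] and the linear programming designs of [3] treat the dense case, in which every node may be active. Knowledge of per-node totals is the hose model of [4]. Two-phase routing tuned to such totals is compared with dynamic routing in [5], and routing through a hub is a standard tool in hose network design [6]. General oblivious routing is competitive within a logarithmic factor [7], which is too coarse for the present question. A recent separation between demand-aware and demand-oblivious throughput [8] concerns networks whose topology can be redesigned. We know of no earlier routing, adaptive or not, that improves the leading constant of [1] for all sparse matrices.

Our contributions are as follows.

1. We construct a static routing, Profile Load-Balancing (PLB), that depends only on bounds on the traffic each node sources and sinks. For $k\le N^2/16$ its load is at most $\sqrt k/4$ (Theorem 2).
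2. In the same range, we deduce that knowing the whole matrix improves the worst-case guarantee by less than $1/8$, and not at all when $k$ is a square. This establishes the asymptotic $\sqrt2$ gap in that range (Corollary 1).
3. We prove a lower bound for routings that know only regional totals (Theorem 1). For $k\le N^2/16$, it shows that $\sqrt k$ hops is the scale at which location information becomes useful (Theorem 3).
4. We extend PLB to sufficiently sparse traffic on $N\times M$ tori with unequal capacities (Theorem 4).

For example, take $N=48$ and $k=144$. Every oblivious routing has worst-case load at least $4$. PLB guarantees $3$, and no adaptive routing guarantees less.

Section II sets up the problem, and Section III gives preliminary bounds. Sections IV and V contain the lower bound and the construction. Section VI treats rectangular tori, and Section VII concludes. The longer proofs are in the appendices.

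## II. Model and Problem Formulation

### A. Network Model and Notation

The torus has $N\ge3$ rows and $M\ge3$ columns. Its node set is $V=\mathbb Z_M\times\mathbb Z_N$, and node $u=(u_x,u_y)$ lies in column $u_x$ and row $u_y$. Each node is joined to its four neighbors by *edges*. An edge consists of two opposite directed *links*, written $e$ and $\bar e$. Unless stated otherwise, $M=N$ and every link has unit capacity. We write $v_+=\max(v,0)$.

### B. Routing Policy and Maximum Load

A routing policy $f$ assigns a nonnegative unit flow $f^{s,t}$ from $s$ to $t$ to every ordered pair $s\ne t$. The requirement $f^{s,t}_e\le1$ of [1] can be enforced afterwards by cancelling cycles, which increases no load. For a nonnegative traffic matrix $d$, let

$$\mathrm{Load}_e(f,d)=\sum_{s,t}d_{s,t}f^{s,t}_e,\qquad \mathrm{MaxLoad}(f,d)=\max_e\mathrm{Load}_e(f,d).$$

### C. Classes of Traffic Matrices

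Let $k$ be a positive integer. As in [1], $\mathcal D_k$ is the class of matrices with total traffic at most $k$ in which each node sources at most one unit and sinks at most one unit. It contains all such unit-rate matrices with at most $k$ sources and $k$ sinks.

**Definition 1.** A *$k$-profile* is a pair of functions $a,b:V\to[0,1]$ with $\sum_u(a_u+b_u)\le2k$. Its traffic class is

$$\mathcal H(a,b)=\Big\{d\ge0:\ \sum_t d_{u,t}\le a_u\ \text{ and }\ \sum_s d_{s,u}\le b_u\ \text{ for all }u\Big\}.$$

The *weight* of node $u$ is $m_u=\max(a_u,b_u)$.

The row and column sums of any $d\in\mathcal D_k$ form a $k$-profile. So do the indicator functions of any $k$ possible sources and any $k$ possible sinks. The two sets may overlap.

### D. Problem Formulation

The optimal oblivious and adaptive loads are

$$\theta_{\rm obl}(k)=\min_f\max_{d\in\mathcal D_k}\mathrm{MaxLoad}(f,d),\qquad \theta_{\rm ad}(k)=\max_{d\in\mathcal D_k}\min_f\mathrm{MaxLoad}(f,d).$$

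Theorems 1 and 2 of [1] give, for $1<k\le N^2/2$,

$$\tfrac12\big\lfloor\sqrt{k/2}\big\rfloor\le\theta_{\rm obl}(k)\le\tfrac12\big\lceil\sqrt{k/2}\big\rceil. \tag{1}$$

This is the only result of [1] used in our proofs. It enters only the asymptotic statements of Corollary 1 and Theorem 3.

To interpolate between the two problems, let $B$ divide $N$ and partition the torus into $B\times B$ blocks. The *report* of a matrix lists the total traffic sourced and the total traffic sunk in each block. If the routing may depend on the report, the optimal worst-case load is

$$\theta_B(k)=\sup_{R}\ \min_f\ \max_{d\in\mathcal D_k\text{ with report }R}\mathrm{MaxLoad}(f,d),$$

where $R$ ranges over the reports of matrices in $\mathcal D_k$. Clearly $\theta_{\rm ad}\le\theta_1\le\theta_B\le\theta_{\rm obl}$.

## III. Preliminary Analysis

### A. Cut-Based Lower Bound

We first record the cut argument of [1, Sec. III-A] with explicit rounding.

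**Lemma 1.** *For $k\le N^2/16$,*

$$\theta_{\rm ad}(k)\ge\frac{k}{2\lceil2\sqrt k\rceil}>\frac{\sqrt k}4-\frac18 .$$

*The middle expression equals $\sqrt k/4$ when $k$ is a perfect square.*

*Proof.* Let $h=\lceil2\sqrt k\rceil$. A $\lfloor h/2\rfloor\times\lceil h/2\rceil$ rectangle has $2h$ outgoing links. It has $\lfloor h^2/4\rfloor$ nodes, a number between $k$ and $9k/4$. Match $k$ sources inside it to $k$ sinks outside it. Some outgoing link then carries at least $k/(2h)>k/(4\sqrt k+2)>\sqrt k/4-1/8$. ∎

### B. Suboptimality of Routing Through Remote Nodes

A natural plan is to carry all traffic away from the hotspots, rearrange it where the network is idle, and bring it back. This cannot reach the cut bound, even when the matrix is known.

**Lemma 2.** *Let $k=12j^2$ for a positive integer $j$, and let $N>6j$. There is a matrix in $\mathcal D_k$, with source set $S$ and sink set $T$, such that any routing all of whose paths visit a node outside $S\cup T$ has load at least $\sqrt{k/12}$.*

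*Proof.* Let $S$ be a rectangle with $3j$ columns and $4j$ rows. Match it to a congruent rectangle $T$ immediately to its right. There are $14j$ links leaving $S$ and $14j$ entering $T$, and $4j$ links do both. Each permitted path uses these $24j$ links at least twice. Hence one of them carries at least $2k/(24j)=\sqrt{k/12}$. ∎

An optimal scheme must therefore send part of the traffic directly between nearby hotspots, however their nodes are paired.

### C. A Superposition Bound

Our routes are assembled from flows that leave the source and reversed flows that leave the sink. The next lemma bounds their load.

**Lemma 3.** *Let $d\in\mathcal H(a,b)$. Suppose that a part of the route of each pair $(s,t)$ puts at most $F_s(e)+F_t(\bar e)$ on link $e$, where $F_u\ge0$ does not depend on the other endpoint of the pair. Then these parts load $e$ by at most*

$$\sum_u m_u\big(F_u(e)+F_u(\bar e)\big).$$

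*Proof.* Multiply by $d_{s,t}$ and sum. The result is at most $\sum_u\big(a_uF_u(e)+b_uF_u(\bar e)\big)$, and $a_u,b_u\le m_u$. ∎

We call the displayed sum the *weighted crossing* of the edge.

## IV. Worst-Case Load Lower Bound Under Coarse Information

We construct a family of matrices that have the same report but cannot all be routed well by one policy. Let $k\ge2$, $r=\lfloor\sqrt{k/2}\rfloor$ and $n=\lfloor B/r\rfloor$, and suppose $n\ge2$. Inside one block, place an $n\times n$ checkerboard whose cells are $r\times r$ squares of nodes.

- For each black cell $X$, let $d^X$ send one unit from each node of $X$ to a distinct node of some other black cell.
- For each white cell $Y$, let $d^Y$ send one unit to each node of $Y$ from a distinct node of some other white cell.

The *Checkerboard matrices* are the sums $d^X+d^Y$. The two summands involve nodes of different colors, so each sum belongs to $\mathcal D_k$. Each sum sources and sinks exactly $2r^2$ units in the chosen block, so all of them have the same report.

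**Theorem 1.** *Let $k\ge2$, let $B$ divide $N$, and put $r=\lfloor\sqrt{k/2}\rfloor$. If $n=\lfloor B/r\rfloor\ge2$, then*

$$\theta_B(k)\ge\frac{n}{n+1}\cdot\frac r2 .$$

*Proof.* Suppose $f$ has load at most $\theta$ on every Checkerboard matrix. All traffic of $d^X$ leaves $X$, and all traffic of $d^Y$ enters $Y$. Therefore

$$\sum_{X}\ \sum_{e\text{ leaves }X}\mathrm{Load}_e(f,d^X)+\sum_{Y}\ \sum_{e\text{ enters }Y}\mathrm{Load}_e(f,d^Y)\ \ge\ n^2r^2. \tag{2}$$

A link leaves at most one black cell and enters at most one white cell. Its contribution to (2) is thus at most its load under a single Checkerboard matrix, which is at most $\theta$.

There are $4rn^2$ terms in (2). The $2n(n-1)r$ links that cross an interior side of the checkerboard from black to white each occur twice. So at most $2n(n+1)r$ distinct links occur, and $2n(n+1)r\,\theta\ge n^2r^2$. ∎

When $k=2r^2$, the bound is $\frac n{n+1}\cdot\frac{\sqrt{2k}}4$. It exceeds $\sqrt k/4$ already for $n=3$. Thus, knowing only that all traffic lies in a given square of $4.5k$ nodes is not enough to reach the cut bound.

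## V. Optimal Hotspot-Aware Routing for Sparse Traffic

We now describe PLB, for a torus with $N$ rows and $M$ columns. Its input is a nonzero $k$-profile $(a,b)$ and a parameter $\lambda>0$.

Spreading traffic along a straight *stem* is an idea of LLB [1]. In PLB, stems are vertical and their length is measured in weight instead of hops. In addition, each node holds back as much traffic as it spreads along its stem. This held-back traffic will use exactly the row capacity that the direct routes leave free.

### A. The Profile Load-Balancing Scheme

Fix a node $z$, the *hub*. We will average over $z$ later. *Open* each column at the node where it meets the hub's row. That is, regard the column as a path that starts at this node, runs upward through all $N$ edges, and ends at a second copy of the same node. The second copy has no weight and serves only as an endpoint. Open each row from left to right at the hub's column in the same way. All movement below follows these paths.

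Let $W_x$ be the total weight of column $x$. Give its nodes, from bottom to top, consecutive half-open intervals $I_u$ of length $m_u$ that tile $[0,W_x)$. For a node $u$ with $m_u>0$, draw $\xi$ uniformly from $I_u$, and then draw $\eta$ uniformly from $[\xi-\lambda,\xi+\lambda]$. For nodes $w$ in the column of $u$, and for rows $y$, define

$$P(u,w)=\Pr[\eta\in I_w],\qquad \pi_u=\sum_wP(u,w),\qquad p_u(y)=\tfrac12P\big(u,(u_x,y)\big).$$

Set these quantities to zero if $m_u=0$. Each interval has length at most one, so

$$0\le p_u(y)\le\tau:=\frac1{4\lambda}. \tag{3}$$

The product $m_uP(u,w)$ is $1/(2\lambda)$ times the area of $\{(\xi,\eta)\in I_u\times I_w:|\xi-\eta|\le\lambda\}$. It is therefore symmetric in $u$ and $w$. Summing over $u$ gives the *balance identity*

$$\sum_{u:\,u_x=w_x}m_u\,p_u(w_y)=\frac{m_w\pi_w}2=:\mu_w. \tag{4}$$

Let $\mu(y)$ be the sum of $\mu_w$ over the nodes of row $y$.

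To route a pair $(s,t)$ of nodes of positive weight, we let *both* endpoints emit one unit of flow, in three phases. Other pairs have no traffic and may be routed arbitrarily.

**First phase (columns).** Each endpoint $u\in\{s,t\}$ divides its unit into three shares.

- The *exit share* has size $1-\pi_u$. An amount $\Pr[\eta<0]$ goes to the bottom end of the column, and $\Pr[\eta\ge W_{u_x}]$ goes to the top end.
- The *stem share* has size $\pi_u/2$. For each row $y$, an amount $p_u(y)$ goes to the node $(u_x,y)$.
- The *home share* has size $\pi_u/2$ and stays at $u$.

**Second phase (rows).** Three kinds of flow move in each row $y$.

- *Shortcut.* An amount $\min\{p_s(y),p_t(y)\}$ of the stem share of $s$ goes from $(s_x,y)$ to $(t_x,y)$. There it meets an equal amount of the stem share of $t$, and both amounts stop.
- *Surplus.* The remaining stem flow in this row has size $|p_s(y)-p_t(y)|$. Half of it goes to each end of the row.
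- *Home flow.* Tile $[0,\mu(y))$ by intervals of length $\mu_w$, one for each node $w$ of the row, from left to right. An endpoint in this row splits its home share in the proportion in which the point $\mu(y)/2$ splits its interval. The part below $\mu(y)/2$ goes to the left end of the row, and the rest goes to the right end.

**Third phase (hub).** The exit shares now lie in the hub's row, and they travel along that row to $z$. The surplus and home flows lie in the hub's column, and they travel along that column to $z$. Both ends of these two opened lines are copies of $z$, and half of each amount goes to each end.

Both endpoints deliver the same amount, $1-\sum_y\min\{p_s(y),p_t(y)\}$, to $z$. Reversing the flow emitted by $t$ therefore produces a unit flow from $s$ to $t$. Denote the resulting policy by $g^z$. It depends on the profile but not on the traffic matrix.

### B. Load Guarantee

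The next three lemmas hold for every $d\in\mathcal H(a,b)$. They are proved in Appendices A, B and C.

**Lemma 4.** *The first phase of $g^z$ loads each link of column $x$ by at most*

$$\gamma(x):=\frac{\lambda^2-(\lambda-W_x)_+^2}{4\lambda}\le\frac\lambda4 .$$

*Moreover, $\gamma(x)=\frac12\sum_{u:\,u_x=x}m_u(1-\pi_u)$.*

**Lemma 5.** *The second phase of $g^z$ loads each link of row $y$ by at most $\min\{k/(4\lambda),\ \mu(y)\}$.*

Lemma 5 is the central step. The bound on shortcut traffic is largest at the weighted median of the row, whereas the home flow moves away from the median. By (4), the two bounds add up to a constant along the row.

**Lemma 6.** *There is a distribution of the hub $z$, depending only on the profile and $\lambda$, such that the policy $\mathbb E_z[g^z]$ loads vertical links by at most $C_1$ and horizontal links by at most $C_2$, where*

$$C_1=\max\Big\{\frac\lambda4,\frac kM\Big\},\qquad C_2=\max\Big\{\frac k{4\lambda},\frac kN\Big\}.$$

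The PLB policy is $\mathbb E_z[g^z]$ for this distribution. Taking $M=N$ and $\lambda=\sqrt k$ gives our main result.

**Theorem 2.** *On the $N\times N$ torus, for every $k$-profile $(a,b)$, the PLB policy with $\lambda=\sqrt k$ satisfies*

$$\max_{d\in\mathcal H(a,b)}\mathrm{MaxLoad}(\mathrm{PLB},d)\le\max\Big\{\frac{\sqrt k}4,\ \frac kN\Big\}.$$

*In particular, its load is at most $\sqrt k/4$ whenever $k\le N^2/16$.*

For $B=1$, the report of a matrix is a $k$-profile. Theorem 2, Lemma 1 and (1) therefore give the following.

**Corollary 1.** *For $k\le N^2/16$,*

$$\frac{\sqrt k}4-\frac18<\theta_{\rm ad}(k)\le\theta_1(k)\le\frac{\sqrt k}4 ,$$

*and $\theta_{\rm ad}(k)=\theta_1(k)=\sqrt k/4$ when $k$ is a perfect square. As $k\to\infty$ in this range, $\theta_{\rm obl}(k)/\theta_{\rm ad}(k)\to\sqrt2$.*

**Remark.** As in [1], optimality refers to the worst case over the traffic class. A particular matrix may admit a much smaller load than PLB gives it.

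### C. The Required Spatial Resolution

Since PLB accepts fractional profiles, it can also work from block totals.

**Theorem 3.** *Let $k\le N^2/16$ and let $B$ divide $N$. Then $\theta_B(k)\le\sqrt k/4+B/2$. Along any sequence of such parameters with $k\to\infty$,*

$$\theta_B(k)=\begin{cases}(1+o(1))\,\sqrt k/4&\text{if }B/\sqrt k\to0,\\ (1+o(1))\,\sqrt{2k}/4&\text{if }B/\sqrt k\to\infty.\end{cases}$$

To leading order, reports much finer than $\sqrt k$ hops are as useful in the worst case as the whole matrix, and much coarser reports are of no use. The proof is in Appendix D.

## VI. Extension to General $N\times M$ Tori

Let vertical links have capacity $c_1$ and horizontal links have capacity $c_2$. The objective is now the maximum *utilization*, which is load divided by capacity. Following [1], put $L=\min\{\sqrt{c_2/c_1}\,N,\ \sqrt{c_1/c_2}\,M\}$. The oblivious optimum given in [1, Theorems 3 and 4] for $k\le L^2/2$ is approximately $\sqrt{2k}/(4\sqrt{c_1c_2})$.

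**Theorem 4.** *Let $k\le L^2/16$ and $\lambda=\sqrt{kc_1/c_2}$.*

*(a) For every $k$-profile $(a,b)$, PLB has utilization at most $\sqrt k/(4\sqrt{c_1c_2})$ on all of $\mathcal H(a,b)$.*

*(b) If $\lambda$ and $k/\lambda$ are integers, some matrix in $\mathcal D_k$ forces at least this utilization under every routing.*

*Proof.* (a) We apply Lemma 6. Both $\lambda/(4c_1)$ and $k/(4\lambda c_2)$ equal the claimed bound. The other two terms, $k/(Mc_1)$ and $k/(Nc_2)$, are at most $k/(L\sqrt{c_1c_2})$. This is at most the claimed bound because $L\ge4\sqrt k$.

(b) We have $\lambda\le N/4$ and $k/\lambda\le M/4$. Match the $k$ nodes of a rectangle with $\lambda$ rows and $k/\lambda$ columns to nodes outside it. The capacity leaving the rectangle is $2c_1k/\lambda+2c_2\lambda=4\sqrt{kc_1c_2}$, and it must carry $k$ units. ∎

## VII. Conclusion

For $k\le N^2/16$, information about the traffic can lower the worst-case load of [1] by an asymptotic factor of $\sqrt2$, and by no more. A static routing obtains the whole improvement from hotspot locations alone, even if they are known only through block totals at resolution $o(\sqrt k)$.

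We have not determined the adaptive optimum for $N^2/16<k<N^2/2$, although the bound of Theorem 2 stays below $\sqrt{2k}/4$ for all $k<N^2/8$. We also leave open the case of higher-dimensional tori, and whether the cut bound can be reached with short paths. PLB may send traffic between nearby nodes through a distant hub.

## References

[1] R. V. Ramakanth and E. Modiano, "Optimal oblivious load-balancing for sparse traffic in large-scale satellite networks," arXiv:2601.02537, 2026. Preliminary version in *Proc. IEEE INFOCOM*, 2026.

[2] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, vol. 11, no. 2, 1982.

[3] B. Towles, W. J. Dally, and S. Boyd, "Throughput-centric routing algorithm design," in *Proc. ACM SPAA*, 2003.

[4] N. G. Duffield *et al.*, "A flexible model for resource management in virtual private networks," in *Proc. ACM SIGCOMM*, 1999.

[5] M. Kodialam, T. V. Lakshman, and S. Sengupta, "Traffic-oblivious routing in the hose model," *IEEE/ACM Trans. Netw.*, vol. 19, no. 3, pp. 774–787, 2011.

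[6] N. Goyal, N. Olver, and F. B. Shepherd, "The VPN conjecture is true," *J. ACM*, vol. 60, no. 3, 2013.

[7] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. ACM STOC*, 2008.

[8] M. Bentert, C. Avin, and S. Schmid, "A separation between optimal demand-oblivious and demand-aware network throughput," arXiv:2605.04699, 2026.

## Appendix A. Load on the Columns

*Proof of Lemma 4.* Write $W=W_x$, and call a real number *inner* if it lies in $[0,W)$. The first-phase flow of node $u$ is the expectation of the following rule. If $\eta$ is inner, send $1/2$ to the node whose interval contains $\eta$. Otherwise, send $1$ to the end of the column on the side of $\eta$. This flow does not depend on the other endpoint of the pair, so Lemma 3 applies.

Fix an edge of the opened column, and let $h\in[0,W]$ be the total weight below it. The flow crosses the edge exactly when one of $\xi,\eta$ is less than $h$ and the other is at least $h$. After multiplying by $m_u$ and summing over $u$, the pair $(\xi,\eta)$ has density $1/(2\lambda)$ on the set where $\xi$ is inner and $|\xi-\eta|\le\lambda$.

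Consider the triangle

$$\{(v,v'):\ v<h\le v',\ v'-v\le\lambda\},$$

which has area $\lambda^2/2$. Its points are of three types.

- If both coordinates are inner, the point occurs as $(\xi,\eta)$ in both orders, each time with amount $1/2$.
- If exactly one coordinate is inner, the point occurs in one order, with amount $1$.
- If neither coordinate is inner, the point does not occur. These are the points with $v<0$ and $v'\ge W$, and they have area $(\lambda-W)_+^2/2$.

The weighted crossing is therefore

$$\frac1{2\lambda}\cdot\frac{\lambda^2-(\lambda-W)_+^2}2=\gamma(x).$$

For the second claim, the weighted exit share sent to the bottom end is

$$\frac1{2\lambda}\int_0^W(\lambda-\xi)_+\,d\xi=\gamma(x).$$

By symmetry, the same amount goes to the top end. The two together equal $\sum_{u:\,u_x=x}m_u(1-\pi_u)$. ∎

## Appendix B. Load on the Rows

*Proof of Lemma 5.* Fix a link in the opened row $y$, and abbreviate $p_u=p_u(y)$ and $\mu=\mu(y)$. Let $\sigma$ be the sum of $\mu_w$ over the nodes of the row to the left of the link. Call any node of the torus *left* or *right* according to the side on which its column meets the opened row. By (4),

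$$\sum_{u\text{ left}}m_up_u=\sigma,\qquad\sum_{u\text{ right}}m_up_u=\mu-\sigma. \tag{5}$$

*Shortcuts.* A rightward link is used only by pairs with $s$ left and $t$ right. Their load is

$$\sum_{s\text{ left},\ t\text{ right}}d_{s,t}\min\{p_s,p_t\}\le\min\Big\{\sum_{s\text{ left}}a_sp_s,\ \sum_{t\text{ right}}b_tp_t\Big\}\le\min\{\sigma,\mu-\sigma\}.$$

Exchanging the two sides gives the same bound for a leftward link.

*Home flow.* The home share of $w$, multiplied by $m_w$, equals the length $\mu_w$ of its interval. The parts of these intervals whose flow crosses the edge are exactly those lying between $\sigma$ and $\mu/2$. By Lemma 3, the home load is at most $|\mu/2-\sigma|$. Shortcuts and home flow together thus contribute at most

$$\min\{\sigma,\mu-\sigma\}+|\mu/2-\sigma|=\mu/2. \tag{6}$$

*Surplus.* Exactly half of a pair's surplus crosses any given edge of the row. By (3), $|p_s-p_t|\le(\tau-p_s)+(\tau-p_t)$, and both terms on the right are nonnegative. The surplus load is therefore at most

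$$\frac12\sum_{s,t}d_{s,t}|p_s-p_t|\le\frac12\sum_u(a_u+b_u)(\tau-p_u)\le k\tau-\frac\mu2. \tag{7}$$

The last step uses $\sum_u(a_u+b_u)\le2k$, the inequality $a_u+b_u\ge m_u$, and (5). Adding (6) and (7) bounds the total load by $k\tau=k/(4\lambda)$.

For the other bound, note that the surplus flow of an endpoint $u$ is dominated by the flow that sends $p_u/2$ from $(u_x,y)$ to each end of the row. This dominating flow does not depend on the other endpoint. By Lemma 3 and (5), the surplus load is at most $\frac12\sum_um_up_u=\mu/2$. Adding (6) bounds the total load by $\mu$. ∎

## Appendix C. Choice of the Hub

*Proof of Lemma 6.* Put $\Gamma=\sum_x\gamma(x)$ and $\Lambda=\sum_y\mu(y)$. By Lemma 4 and (4),

$$\Gamma=\tfrac12\sum_um_u(1-\pi_u),\qquad\Lambda=\tfrac12\sum_um_u\pi_u,\qquad\Gamma+\Lambda=\tfrac12\sum_um_u\le k. \tag{8}$$

Both $\Gamma$ and $\Lambda$ are positive because the profile is nonzero. The number $\gamma(x)$ depends only on $W_x$ and $\lambda$. Hence $\gamma(x)$, $\Gamma$ and $\Lambda$ do not depend on the hub.

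In the third phase, an endpoint $u$ sends $1-\pi_u$ along the hub's row. Its flow along the hub's column is dominated by the flow obtained by treating its whole stem share as surplus. That flow has size $\pi_u$ and does not depend on the other endpoint. Half of each amount crosses any given edge of the line concerned. By Lemma 3, the third phase adds at most $\Gamma$ to each link of the hub's row and at most $\Lambda$ to each link of the hub's column.

We choose the two coordinates of $z$ independently.

*The hub's column.* Let $z_x=x$ with probability

$$q_1(x)=\frac{C_1-\gamma(x)}{MC_1-\Gamma}.$$

The numerators are nonnegative by Lemma 4, and they sum to the denominator. By (8), the denominator is at least $k-\Gamma\ge\Lambda$. The expected load on a link of column $x$ is therefore at most $\gamma(x)+q_1(x)\Lambda\le C_1$.

*The hub's row.* The numbers $\mu(y)$ depend on where the columns are opened, so they depend on $z_y$. They do not depend on $z_x$. Let $\beta_j(y)$ be the bound of Lemma 5 for row $y$ when $z_y=j$. Then $\beta_j(y)\le C_2$ and $\sum_y\beta_j(y)\le\Lambda$. Define

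$$Q(j,y)=\frac{C_2-\beta_j(y)}{NC_2-\sum_{y'}\beta_j(y')}.$$

The denominator is at least $k-\Lambda\ge\Gamma$. So $Q$ is a stochastic matrix, and

$$\beta_j(y)+Q(j,y)\,\Gamma\le C_2\qquad\text{for all }j,y.$$

Draw $z_y$ from a stationary distribution $q_2$ of $Q$, which exists for every finite stochastic matrix. Since $q_2(y)=\sum_jq_2(j)Q(j,y)$, the expected load on a link of row $y$ is at most

$$\sum_jq_2(j)\beta_j(y)+q_2(y)\Gamma=\sum_jq_2(j)\big[\beta_j(y)+Q(j,y)\Gamma\big]\le C_2 .$$

Loads are linear in the policy, so these expected loads are the loads of $\mathbb E_z[g^z]$. ∎

## Appendix D. Routing From Block Totals

*Proof of Theorem 3.* Given a report, let $a_u$ and $b_u$ be the totals sourced and sunk in the block of $u$, each divided by $B^2$. These form a $k$-profile. Route a pair $(s,t)$ as $s\to s'\to t'\to t$, where $s'$ and $t'$ are independent uniform nodes in the blocks of $s$ and $t$.

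For any matrix with this report, the expected traffic of the middle leg lies in $\mathcal H(a,b)$. Pairs with $s'=t'$ need no routing. By Theorem 2, PLB carries the middle leg with load at most $\sqrt k/4$.

The first leg stays inside the block. It follows the row of $s$ and then the column of $s'$. A horizontal link with $j$ columns of the block behind it can be used by $j$ sources, each with probability $(B-j)/B$. A vertical link with $j$ rows of the block behind it can be used by $jB$ sources, each with probability $(B-j)/B^2$. In both cases the load is at most $j(B-j)/B\le B/4$. The last leg is the reverse of the same construction, applied to sinks, and also contributes at most $B/4$. This proves $\theta_B(k)\le\sqrt k/4+B/2$.

If $B/\sqrt k\to0$, this bound and Lemma 1 give $\theta_B(k)=(1+o(1))\sqrt k/4$.

If $B/\sqrt k\to\infty$, then in Theorem 1 we have $n\to\infty$ and $r/2=(1+o(1))\sqrt{2k}/4$. This gives the lower bound. The matching upper bound follows from $\theta_B\le\theta_{\rm obl}$ and (1). ∎
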